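\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{array}

\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\bullet$}\par\medskip}
\newcommand{\Tmat}{\mathbf{T}}
\newcommand{\Ymat}{\mathbf{Y}}
\newcommand{\Kmat}{\mathbf{K}}
\newcommand{\Svv}{\vec{\mathbf{S}}}

\title{Identical-Token Timing Channels: A Short Proof of the Capacity Bounds for Exponential First Passage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the timing channel of Rose and Mian, a sender releases $M$ identical tokens by a deadline $M/\lambda$, the tokens are delayed independently, and the receiver sees only the sorted arrival times. Their main result bounds the asymptotic capacity per token, $C_q$, when the delays are exponential with rate $\mu$. With $\rho=\lambda/\mu$ and $\ell$ Poisson with mean $\rho$, it reads
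$\log\frac1\rho+\frac1\rho E[\ell\log\ell]\le C_q\le\log(\frac1\rho+4)$.
We give a short, self-contained proof of both inequalities. The lower bound follows by counting the tokens in flight when one chosen token arrives. The upper bound follows from one triangular change of variables and the inequality of arithmetic and geometric means. The argument also lowers the constant $4$ to $e$, and shows that the original upper bound holds for every finite $M$.
\end{abstract}

\section{Introduction}

A receiver that captures identical molecules can record when each one arrives, but cannot tell which release produced which arrival. Rose and Mian \cite{partI,partII} built their theory of ``inscribed matter'' communication on this channel. Its central result is a pair of capacity bounds for exponential first-passage times \cite[Theorems 14 and 15]{partI}. At token load $\rho>0$, the capacity in nats per token obeys
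\begin{equation}
\log\frac1\rho+\frac1\rho E[\ell\log\ell]\;\le\;C_q\;\le\;\log\Big(\frac1\rho+4\Big),
\label{eq:RM}
\end{equation}
where $\ell$ is Poisson with mean $\rho$. Multiplying by the launch rate gives the bounds per unit time. We prove (\ref{eq:RM}) under the same assumptions, with $e$ in place of $4$.

First, we review the earlier proof and set out the model.

Next, we express the mutual information through the number of tokens in flight at each arrival. For uniform launches, the number of other tokens in flight is asymptotically Poisson, which gives the lower bound. For arbitrary launches, the expected logarithms of these counts are paid for by the Jacobian of a map that spreads the arrivals apart. The map adds only $e$ mean passage times per token to the length of the record, which gives the upper bound.

Finally, we collect the results and discuss their scope. No lemma of \cite{partI,partII} is assumed. Beyond elementary probability and Stirling's formula, we use only textbook properties of entropy \cite{cover}.

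\section{Earlier Work}

\subsection{The identical-token channel}

The proof in \cite{partI,partII}, which builds on \cite{quanta}, symmetrizes the input and compares the channel with one whose tokens are labeled. The difference involves the {\em ordering entropy}, the uncertainty about which arrival belongs to which launch. This entropy is found by counting causal assignments in order of launch time.

For the lower bound, \cite{partII} then solves the single-token capacity problem under a deadline. It evaluates the ordering entropy for the optimal input, which has two atoms, through order statistics and a sequence of binomial summations, and passes to the limit.

The upper bound is \cite[Theorem 11]{partII}. As we recall that argument, it controls the ordering entropy by an exponentially weighted measure of the closeness of pairs of tokens, and then solves a constrained maximum-entropy problem. We keep the idea of charging ordering entropy to nearby arrivals, as well as the idea of counting causal assignments. We also know of later treatments \cite{later1,later2} by the same group, but have not been able to consult their text.

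\subsection{Queues and point processes}

The channel is an infinite-server queue, and several of our ingredients are familiar in that setting. Bounding output entropy through the gaps between departures goes back to Anantharam and Verd\'u \cite{btq}. The likelihood (\ref{eq:likelihood}) below is an instance of the point-process likelihood that Sundaresan and Verd\'u \cite{sv} applied to queues. Our change of variables is modeled on time rescaling \cite{papangelou} for a self-exciting process \cite{hawkes}, run backward in time. These works explain where the proof comes from, but it invokes none of their theorems.

\section{Mathematical Formulation}

TABLE~\ref{table:glossary} lists the notation. Logarithms are natural and $0\log0=0$.

\begin{table}[h]
\centering
\begin{tabular}{p{1.3cm}|p{6.3cm}}\hline
$\lambda$, $1/\mu$ & Launch rate and mean first-passage time\\ \hline
$\rho$ & The load $\lambda/\mu$\\ \hline
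$\tau$ & The launch deadline $M/\lambda$\\ \hline
$T_m$, $S_m$ & Launch and arrival times of token $m$\\ \hline
$\Svv$ & The arrival times in increasing order\\ \hline
$A_m$ & The other tokens in flight when token $m$ arrives\\ \hline
$Q_m$ & The count $1+|A_m|$\\ \hline
$J_m$ & A stand-in for $Q_m$ computed from arrivals alone\\ \hline
$C_q$, $C_t$ & Capacity per token and per unit time\\ \hline
\end{tabular}
\medskip
\caption{Glossary}
\label{table:glossary}
\end{table}

The input $\Tmat=(T_1,\dots,T_M)$ may have any distribution on $[0,\tau]^M$, where $\tau=M/\lambda$. In particular, dependence and atoms are allowed. Token $m$ arrives at time
\[
S_m=T_m+D_m,
\]
where the $D_m$ are i.i.d.\ exponential with rate $\mu$ and independent of $\Tmat$. The arrival times are almost surely distinct, and the output $\Svv$ lists them as $\vec S_1<\dots<\vec S_M$. Define
\begin{equation}
A_m=\{j: T_j<S_m<S_j\},\qquad Q_m=1+|A_m|.
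\label{eq:Q}
\end{equation}
Thus $Q_m$ tokens, including token $m$, are in flight just before time $S_m$.

Every density whose entropy we take is bounded, is supported on the positive orthant, and has finite means. All the differential entropies below are therefore finite.

\section{Information Theoretic Analysis}

\subsection{Capacity Definitions}
\label{sect:defs}

Following \cite{partI}, put
\[
C_q(M)=\frac1M\sup_{\Tmat}I(\Svv;\Tmat),\qquad C_q=\lim_{M\to\infty}C_q(M).
\]
We bound the lower and upper limits of $C_q(M)$ directly, so neither bound relies on convergence. For completeness, the Appendix shows that the limit exists.

Successive channel uses are separated by a guard interval of length $\epsilon M$. The probability that some token outlasts it is at most $Me^{-\mu\epsilon M}$, which tends to zero. The capacity per unit time, as defined in \cite{partI}, is then
\begin{equation}
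C_t=\lim_{\epsilon\to0}\lim_{M\to\infty}\frac{M\,C_q(M)}{M/\lambda+\epsilon M}=\lambda C_q.
\label{eq:Ct}
\end{equation}

Changing the unit of time does not change mutual information. For the rest of this section we take
\[
\mu=1,\qquad \tau=M/\rho.
\]

\subsection{Mutual Information and Tokens in Flight}
\label{sect:MI}

Fix launch times $t_1,\dots,t_M$. The output density at $s_1<\dots<s_M$ is a sum over the one-to-one assignments of arrivals to tokens. An assignment contributes $\exp(\sum_m t_m-\sum_i s_i)$ if every token arrives after its launch, and zero otherwise.

To count these causal assignments, assign $s_1,s_2,\dots$ in turn. Arrival $s_i$ may go to any token launched before $s_i$, except the $i-1$ tokens already used. All of those were also launched before $s_i$, so there are
\[
\#\{j:t_j<s_i\}-(i-1)
\]
choices, whatever the earlier choices were. At the realized output, this is the number of tokens in flight just before the $i$th arrival. It therefore equals $Q_m$ for the token $m$ that arrives $i$th. Hence, almost surely,
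\begin{equation}
f_{\Svv|\Tmat}(\Svv|\Tmat)=\prod_{m=1}^M Q_m\,e^{-D_m}.
\label{eq:likelihood}
\end{equation}

\begin{theorem}{\bf Mutual Information From In-Flight Counts:}
\label{thm:MI}

For unit-mean exponential first passage and any input,
\begin{equation}
I(\Svv;\Tmat)=h(\Svv)+\sum_{m=1}^M E[\log Q_m]-M.
\label{eq:MI}
\end{equation}
\end{theorem}
\begin{Proof}
By (\ref{eq:likelihood}), $h(\Svv|\Tmat)=M-\sum_m E[\log Q_m]$. Subtract this from $h(\Svv)$.
\end{Proof}

Since all causal assignments have the same weight, the sum in (\ref{eq:MI}) is the ordering entropy of \cite{partI}.

\subsection{The Lower Bound: Follow One Token}
\label{sect:lower}

Let the $T_m$ be i.i.d.\ uniform on $[0,\tau]$. The $S_m$ are then i.i.d.\ with density
\[
p(s)=\frac1\tau\int_0^{\min(s,\tau)}e^{-(s-t)}\,dt\;\le\;\frac1\tau,\qquad s>0.
\]
The density of $\Svv$ is thus at most $M!/\tau^M$, so $h(\Svv)\ge\log(\tau^M/M!)$. Using (\ref{eq:MI}), symmetry among the tokens, and $\frac1M\log M!=\log M-1+o(1)$, we obtain
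\begin{equation}
C_q(M)\ge\log\frac1\rho+E[\log Q_1]-o(1).
\label{eq:lowerM}
\end{equation}

The integral defining $p(s)$ is also the probability that $T_j<s<S_j$. So, given $S_1=s$, the count $Q_1-1$ is binomial with parameters $M-1$ and $p(s)$. On the interval $[\sqrt\tau,\tau]$ we have $p(s)=(1-e^{-s})/\tau$. Hence $S_1$ lies in this interval with probability tending to one, and $(M-1)p(s)\to\rho$ uniformly on it. By the Poisson limit of the binomial, for each $k\ge0$,
\[
\Pr\{Q_1=k+1\}\;\to\;\pi_k=e^{-\rho}\rho^k/k!.
\]
Fatou's lemma and the identity $\rho\pi_k=(k+1)\pi_{k+1}$ now give
\begin{align}
\liminf_{M\to\infty}E[\log Q_1]&\ge\sum_{k\ge0}\pi_k\log(k+1)\nonumber\\
&=\frac1\rho\sum_{k\ge1}\pi_k\,k\log k.
\label{eq:fatou}
\end{align}

\begin{theorem}{\bf Lower Bound for Exponential First Passage:}
\label{thm:lower}

For every $\rho>0$, with $\ell$ Poisson of mean $\rho$,
\[
\liminf_{M\to\infty}C_q(M)\ge\log\frac1\rho+\frac1\rho E[\ell\log\ell].
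\]
\end{theorem}
\begin{Proof}
Insert (\ref{eq:fatou}) into (\ref{eq:lowerM}).
\end{Proof}

\subsection{The Upper Bound: Spread the Arrivals Apart}
\label{sect:upper}

Now let the input be arbitrary. The first two terms of (\ref{eq:MI}) compete, because bunched launches tend to lower $h(\Svv)$ and raise the $Q_m$. We will bound their sum by the entropy of a single vector.

\medskip\noindent{\bf Step 1: Replace $Q_m$ by a function of the arrivals.}
Put
\[
J_m=1+\sum_{j:\,S_j>S_m}e^{1-(S_j-S_m)}.
\]
Keep only the leading $1=e^0$ and the terms with $j\in A_m$. That leaves $Q_m$ terms, and the inequality of arithmetic and geometric means gives
\begin{equation}
\log J_m\ge\log Q_m+\frac1{Q_m}\sum_{j\in A_m}\big(1-(S_j-S_m)\big).
\label{eq:amgm}
\end{equation}
Condition on $\Tmat$, $S_m$ and $A_m$, which fixes $Q_m$. The delays are independent, so for $j\in A_m$ the only effect on $D_j$ is to condition it to exceed $S_m-T_j$. By memorylessness, $S_j-S_m$ has conditional mean $1$. The last term of (\ref{eq:amgm}) therefore has mean zero, and
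\begin{equation}
E[\log Q_m]\le E[\log J_m].
\label{eq:QJ}
\end{equation}

\medskip\noindent{\bf Step 2: Recognize $\prod_m J_m$ as a Jacobian.}
For $0<s_1<\dots<s_M$ define
\begin{align}
y_i&=s_i+e\sum_{j=1}^M\min\{1,e^{s_i-s_j}\}\label{eq:y1}\\
&=s_i+e\,i+\sum_{j>i}e^{1-(s_j-s_i)}.\label{eq:y2}
\end{align}
Comparing (\ref{eq:y1}) term by term for consecutive $i$ shows that
\[
0<y_1<\dots<y_M=s_M+eM.
\]
By (\ref{eq:y2}), $y_i$ is a smooth function of $s_i,\dots,s_M$ alone, with
\[
\frac{\partial y_i}{\partial s_i}=1+\sum_{j>i}e^{1-(s_j-s_i)}\ge1.
\]
The map is thus one-to-one, since $s_M,s_{M-1},\dots,s_1$ can be recovered in turn. Its Jacobian matrix is triangular, and at $\Svv$ the diagonal entries are the $J_m$ in order of arrival. If $\Ymat$ is the image of $\Svv$, the change-of-variables formula gives
\begin{equation}
h(\Ymat)=h(\Svv)+\sum_{m=1}^M E[\log J_m].
\label{eq:hY}
\end{equation}

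\medskip\noindent{\bf Step 3: Bound the entropy of the gaps.}
With $Y_0=0$, the gaps $Z_i=Y_i-Y_{i-1}$ are positive and sum to $Y_M=\vec S_M+eM$. Passing from $\Ymat$ to its gaps is a linear map of determinant one. A positive random variable of mean $a$ has entropy at most $1+\log a$. Subadditivity of entropy and concavity of the logarithm then give
\begin{align}
h(\Ymat)&\le\sum_{i=1}^M\big(1+\log E[Z_i]\big)\nonumber\\
&\le M+M\log\Big(e+\frac{E[\vec S_M]}{M}\Big).
\label{eq:gaps}
\end{align}

\begin{theorem}{\bf Upper Bound for Exponential First Passage:}
\label{thm:upper}

For every $\rho>0$ and every $M\ge1$,
\[
C_q(M)\le\log\Big(\frac1\rho+e+\frac{1+\log M}{M}\Big)<\log\Big(\frac1\rho+4\Big).
\]
\end{theorem}
\begin{Proof}
By (\ref{eq:MI}), (\ref{eq:QJ}), (\ref{eq:hY}) and (\ref{eq:gaps}),
\[
I(\Svv;\Tmat)\le h(\Ymat)-M\le M\log\Big(e+\frac{E[\vec S_M]}{M}\Big).
\]
The deadline gives $\vec S_M\le M/\rho+\max_m D_m$, and
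\[
E[\max_m D_m]\le\int_0^\infty\min\{1,Me^{-x}\}\,dx=1+\log M.
\]
This proves the first inequality. The second holds because $1+\log M\le M$ and $e+1<4$.
\end{Proof}

\section{Results}

Returning to an arbitrary unit of time, we have (\ref{eq:RM}) with a smaller constant.

\begin{theorem}{\bf Bounds on $C_q$ and $C_t$:}
\label{thm:main}

Let identical tokens be launched at rate $\lambda>0$, with i.i.d.\ exponential first-passage times of mean $1/\mu$. Put $\rho=\lambda/\mu$ and let $\ell$ be Poisson with mean $\rho$. Then
\[
\log\frac1\rho+\frac1\rho E[\ell\log\ell]\;\le\;C_q=\frac{C_t}{\lambda}\;\le\;\log\Big(\frac1\rho+e\Big).
\]
\end{theorem}
\begin{Proof}
Use Theorem~\ref{thm:lower}, let $M\to\infty$ in Theorem~\ref{thm:upper}, and apply (\ref{eq:Ct}).
\end{Proof}

\section{Discussion \& Conclusion}

\noindent{\bf Where the Savings Come From:}
Indexing the factors of (\ref{eq:likelihood}) by token, and not by rank, makes each of them one plus a conditionally binomial count under i.i.d.\ launches. This removes the order statistics and the binomial summations. Uniform launches already attain the lower bound, so the single-token optimization is not needed either. In the upper bound, the Jacobian absorbs the ordering entropy for each input separately. There is then nothing to symmetrize and no tradeoff to optimize.

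\medskip\noindent{\bf Other First-Passage Densities:}
The upper bound uses little about the exponential law. Suppose $D$ has a bounded density and that $E[D-x\mid D>x]\le r<\infty$ for every $x\ge0$ with $\Pr\{D>x\}>0$. Then
\begin{equation}
\limsup_{M\to\infty}C_q(M)\le\log\Big(\frac1\lambda+e\,r\Big)+1-h(D).
\label{eq:general}
\end{equation}
To see this, choose units with $r=1$, and let $\Omega$ be the true assignment of arrivals to tokens. Bayes' rule gives $h(\Svv|\Tmat)=Mh(D)-H(\Omega|\Svv,\Tmat)$. Given $\Svv$ and $\Tmat$, at most $\prod_m Q_m$ values of $\Omega$ are possible, by the count in Section~\ref{sect:MI}. Hence
\[
I(\Svv;\Tmat)\le h(\Svv)+\sum_m E[\log Q_m]-Mh(D).
\]
The last term of (\ref{eq:amgm}) now has nonnegative mean, so (\ref{eq:QJ}) still holds, and Steps 2 and 3 are unchanged. Finally, $E[\max_m D_m]\le x+M\,E[(D-x)^+]$ for every $x\ge 0$, so $E[\max_m D_m]=o(M)$. Restoring the unit of time gives (\ref{eq:general}). Upper bounds beyond the exponential case are also the subject of \cite{later2}, and we claim no comparison with them.

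\medskip\noindent{\bf What Is Not Settled Here:}
The two sides of Theorem~\ref{thm:main} differ by at most $\log(1+e\rho)$, so they meet as $\rho\to0$. They do not determine the capacity at a fixed load. Nor do they answer the question, raised in \cite{partI}, of whether $C_t$ levels off as the launch rate grows with $\mu$ fixed.

\appendix[Existence of the Limit]

We make precise the concatenation idea of \cite{partI}. Take $\mu=1$. Fix $M$, an $M$-token input with mutual information $I_M$, and $\gamma>0$. Divide time into frames $[aL,(a+1)L)$, $a=0,1,\dots$, of length $L=M/\rho+\gamma$.

Given $n$ tokens, let $k=\lfloor n/(M+\rho\gamma)\rfloor$. Start an independent copy of the fixed input at the beginning of each of the first $k$ frames. Launch the remaining $n-kM$ tokens at time $kL$, which meets the deadline $n/\rho$. Call the resulting input $\Tmat'$ and its output $\Svv'$.

Let $K_i$ be the number of frame boundaries crossed in flight by the $i$th token to arrive. Every launch occurs at least $\gamma$ before the end of its frame, and $L\ge\gamma$. A token with delay $D$ therefore crosses at most $D/\gamma$ boundaries, so $\sum_i E[K_i]\le n/\gamma$.

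A nonnegative integer variable of mean $x$ has entropy at most
\[
\eta(x)=(1+x)\log(1+x)-x\log x.
\]
Since $\eta$ is concave and increasing, $H(\Kmat)\le n\,\eta(1/\gamma)$.

The pair $(\Svv',\Kmat)$ reveals the launch frame of every arrival, and so determines the sorted outputs of the $k$ independent copies. Thus
\[
kI_M\le I(\Svv',\Kmat;\Tmat')\le nC_q(n)+n\,\eta(1/\gamma).
\]
Divide by $n$, let $n\to\infty$, and take the supremum over the $M$-token input:
\[
\liminf_{n\to\infty}C_q(n)\ge\frac{M}{M+\rho\gamma}\,C_q(M)-\eta(1/\gamma).
\]
Now take the upper limit in $M$ and let $\gamma\to\infty$. The lower and upper limits of $C_q(M)$ coincide, and they are finite by Theorem~\ref{thm:upper}.

\end{document}
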